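# How Many Leaves Guarantee Neighborhood Stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with binary preferences over one another are seated on the $n$ vertices of a graph. The assignment is *neighborhood stable* if no two adjacent agents both gain by trading seats. Aziz, Lisowski, Suzuki, and Vollen proved that such an assignment exists whenever the number $\ell$ of leaves of the seat graph is at least the directed feedback vertex set number $\gamma$ of the preferences. We study how far this guarantee can be extended. Our main result is that the number of leaves needed to guarantee existence for all seat graphs and all binary preferences is $n-\Theta(\log n)$. The lower bound comes from random tournaments, and its proof also shows that almost every seat graph has no neighborhood stable assignment under almost every tournament. We further show, for every $\ell$, that existence can fail and is NP-complete to decide when $\gamma=\ell+2$. Thus the inequality $\gamma\le \ell$ can be relaxed by at most one.

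## 1 Introduction

A company is staffing a small head office and a large number of field posts. The holder of a field post deals with one colleague, whereas roles in the head office involve many collaborations. Every employee wants to work with as many people she likes as possible, and two collaborators will trade roles if both profit. Field posts cause no trouble, since the one colleague of a field worker has nothing to gain by taking her place. The company therefore only has to fill the head office, and it can draw on its entire workforce to do so. How large must the workforce be before this freedom is certain to suffice?

This is a question about the seat arrangement model of Bodlaender et al. [5], in which agents occupy the vertices of a *seat graph* and derive utility from their neighbors. Aziz, Lisowski, Suzuki, and Vollen [2] call an assignment *neighborhood stable* if no adjacent agents both want to swap. For binary preferences, they proved that such assignments always exist on paths and cycles, but may fail to exist on $K_{t,t}$ for odd $t\geq 3$.

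They also gave a guarantee that applies to arbitrary seat graphs. Let $\ell$ be the number of leaves of the seat graph, and let $\gamma$ be the least number of agents whose removal makes the preference graph acyclic. If $\gamma\le \ell$, then a neighborhood stable assignment exists. We call this the *leaf condition*. (Theorem 4 of [2] is worded with a strict inequality, but its proof only uses $\gamma\le\ell$.) One consequence noted in [2] is that $3n/5$ leaves suffice when the preference graph is planar.

The counterexamples in [2] have no leaves, and they have $\gamma\ge n/2$. They leave room for a much weaker condition. For instance, they do not rule out that a fixed fraction of leaves suffices for all preferences. This leads to our question:

> *How many leaves does a seat graph need before a neighborhood stable assignment is certain to exist?*

**Contributions.** All our results concern binary preferences. The main one answers the question up to a constant factor in the number $k=n-\ell$ of non-leaf seats.

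- If $k\le \log_2 n+1$, then every preference graph admits a neighborhood stable assignment, and one can be found in polynomial time (Theorem 5).
- There is an absolute constant $C$ such that, for $n\ge2$ and every $k$ with $C\log_2 n\le k\le n$, some instance with a connected seat graph admits none (Theorem 4).

In particular, no fixed fraction of leaves below one suffices. Even exponentially many candidates may contain no group that can be seated stably on the non-leaf seats.

The lower bound follows from a more general statement (Theorem 3). Suppose that a sufficiently large set of $h$ seats induces a dense pseudorandom graph, and that these seats all have the same neighbors outside the set. Suppose also that there are at most $e^{ch}$ agents, for a small constant $c>0$, and that their preferences form a random tournament. Then, with high probability, every assignment has two adjacent agents who each gain more than $\sqrt h$ by swapping. The question posed in [2] is which seat graphs admit a neighborhood stable assignment for all binary preferences. It follows that only a vanishing fraction of all graphs do (Corollary 1).

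We also examine the leaf condition in terms of $\gamma$. For every $\ell\geq 0$, existence can fail when $\gamma=\ell+2$, and deciding it is NP-complete (Theorems 1 and 2). The same counterexample shows that the fraction $3/5$ for planar preferences cannot be replaced by any constant below $1/3$. We do not settle the case $\gamma=\ell+1$ in general. We do prove existence for $\gamma\le1$ on complete multipartite seat graphs, so on the graphs $K_{t,t}$ the boundary is exact.

### Related Work

The closest work is that of Aziz et al. [2], discussed above. Their proof of the leaf condition puts a feedback vertex set on the leaves and lets the other agents choose seats in turn. Acyclic preferences were exploited earlier by Massand and Simon [16] and by Bullinger and Suksompong [7]. Our two positive results also use sequential choice. Swaps restricted to neighbors were studied for Schelling games by Bilò et al. [4].

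When swaps at any distance are allowed, non-existence and hardness are known for many seat graphs. See Berriaud et al. [3] for paths and cycles, Ceylan et al. [8] for a parameterized analysis, and Kawase and Miyazaki [13] for grids. Ceylan et al. use the number of non-isolated seats as a parameter, which is analogous to our $k$. Negative results for unrestricted swaps do not by themselves carry over to the weaker notion studied here.

Random preferences appear in [3], where the expected number of stable arrangements is studied for Erdős–Rényi preference graphs. For a different notion of stability, Chin and Michelen [9] showed that a random stable roommates instance typically has no solution.

Our threshold parallels a classical fact. The largest transitive subtournament guaranteed in an $n$-vertex tournament has order $\Theta(\log n)$; see Erdős and Moser [10]. We borrow their union bound over random tournaments, as well as the halving argument from Ramsey theory [11]. The new step is to show that a random tournament is stable on a pseudorandom graph with $h$ seats with probability only $e^{-\Omega(h^2)}$. Up to the constant in the exponent, stability is then as rare as transitivity.

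Finally, the constructions in Section 3 are related to majority colorings of digraphs [14], where odd directed cycles are the basic obstruction to using two colors.

## 2 Preliminaries

We use the model of [2]. An instance has a set $\mathcal A$ of $n$ agents, an undirected *seat graph* $G=(V,E)$ with $|V|=n$, and a loopless directed *preference graph* $\mathcal P$ on $\mathcal A$. An arc $i\to j$ means that $i$ *approves* $j$. The graph $\mathcal P$ is a *tournament* if every two agents are joined by exactly one arc. In a *random tournament*, the directions of these arcs are independent and uniform.

An *assignment* is a bijection $\pi:\mathcal A\to V$. The utility of an agent is the number of agents she approves on seats adjacent to her own. Her *gain* from a swap is her utility after it minus her utility before it. Agent $i$ *envies* $j$ if she has positive gain from swapping seats with $j$. Two agents who envy each other form a *blocking pair*.

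**Definition 1 (Neighborhood Stability [2]).** An assignment is *neighborhood stable* if no edge of $G$ joins the seats of a blocking pair.

A *leaf* is a seat of degree one. Throughout, $\ell$ is the number of leaves and $k=n-\ell$. The *directed feedback vertex set number* $\gamma$ is the least number of agents whose deletion leaves $\mathcal P$ acyclic. We write $[t]=\{1,\dots,t\}$ and use $\mathbb I$ for indicators. The spectral and Frobenius norms of a matrix are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

**Observation 1 ([2]).** *An edge incident to a leaf never carries a blocking pair.*

Indeed, the agent who would move to the leaf would keep one of her neighbors and acquire no new one.

**Example 1.** Let $G=K_{3,3}$, and let $\mathcal P$ consist of two disjoint directed triangles. In any assignment, each side of $G$ holds two agents of the same triangle. One of the two approves the other, so she has utility zero and would have utility one anywhere on the opposite side. There is such an agent on both sides, and they form an adjacent blocking pair. Here $\ell=0$ and $\gamma=2$.

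## 3 Non-Existence Results Near the Leaf Condition

We first extend Example 1 to any number of leaves. For $t\ge2$, let $G_{t,\ell}$ be a graph obtained from $K_{t,t}$ by attaching $\ell$ new leaves to arbitrary vertices. We call the two parts of $K_{t,t}$ the *sides*. An agent seated on a side is *discontent* if strictly more than half of the agents she approves sit on that side.

**Observation 2.** *In a neighborhood stable assignment on $G_{t,\ell}$, some side has no discontent agent.*

To see this, consider a discontent agent. Her utility is at most the number of approved agents outside her side. After a swap with anyone on the opposite side, she is adjacent to all approved agents on her former side, and there are more of those. Hence discontent agents on opposite sides form an adjacent blocking pair.

**Theorem 1.** *For every $\ell\ge0$, there is an instance with $n=3\ell+6$ agents and no neighborhood stable assignment, in which the seat graph is connected and has exactly $\ell$ leaves, and the preference graph is planar with $\gamma=\ell+2$.*

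*Proof.* Take the seat graph $G_{\ell+3,\ell}$, and let $\mathcal P$ consist of $\ell+2$ disjoint directed triangles. Each side holds $\ell+3$ agents, so it holds two from the same triangle. One of these approves only the other and is therefore discontent. The claim follows from Observation 2. ∎

Since $\ell=n/3-2$ in these instances, no fixed fraction of leaves below $1/3$ suffices for planar preferences. Next, we show that the problem is already computationally hard at the same value of $\gamma$.

**Theorem 2.** *For every fixed $\ell\ge0$, deciding whether a neighborhood stable assignment exists is NP-complete, even if the seat graph has the form $G_{t,\ell}$ and $\gamma=\ell+2$.*

*Proof.* Membership in NP is clear. We reduce from 3SAT. Take a formula with $q$ variables and $m\ge2$ clauses, each containing three literals on distinct variables. We create the following agents.

- An agent $f$, who approves nobody.
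- For each $i\in[q]$, a pair $(x_i,\bar x_i)$ representing the two literals of variable $i$. Agent $x_i$ approves nobody.
- For each $j\in[m]$, a pair $(d_j,d_j')$. Agent $d_j$ approves only $f$.
- For each $j\in[m]$, a pair $(y_j,y_j')$. Agent $y_j$ approves $d_1$, $d_2$, and the three literals of clause $j$.
- An agent $z$, who approves $y_1',\dots,y_m'$ and $d_1',\dots,d_{m-1}'$.
- The agents of $\ell+2$ disjoint directed triangles.

In each of the $M=q+2m$ pairs, the second agent approves only the first. The triangles are the only directed cycles, so $\gamma=\ell+2$. With $t=M+\ell+4$ there are $2t+\ell$ agents, and we use the seat graph $G_{t,\ell}$.

Suppose that a neighborhood stable assignment exists. Let $S$ be the set of agents on a side with no discontent agent. Then $S$ contains at most one agent from each pair and at most one from each triangle. Since $|S|=M+(\ell+2)+2$, it contains exactly one from each, together with $f$ and $z$.

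As $f\in S$, no $d_j$ lies in $S$, so every $d'_j$ does. Thus $S$ already contains $m-1$ of the $2m-1$ agents approved by $z$. Since $z$ is not discontent, no $y_j'$ lies in $S$, so every $y_j$ does. Since $y_j$ is not discontent, some literal of clause $j$ lies outside $S$. Setting the literals outside $S$ to true therefore satisfies the formula.

Conversely, fix a satisfying truth assignment. On one side, seat $f$, $z$, all $y_j$, all $d_j'$, the false literals, and one agent from each triangle. Call this set $S$. On the other side, seat the remaining agent of each pair and, from each triangle, the agent approved by its member in $S$. There remain $\ell+2$ triangle agents. Two of them complete the second side, and the rest take the leaves.

No agent of $S$ approves anyone on a leaf. Each agent of $S$ either approves nobody, or approves $a$ agents on her own side and at least $a+1$ on the opposite side, for some $a\ge 0$. In the latter case, a swap across the sides gives her utility at most $a+1$. Hence nobody in $S$ envies an agent on the opposite side. By Observation 1, the assignment is neighborhood stable. ∎

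For $\ell=0$, these results are best possible on the seat graphs used. We prove the following in the appendix.

**Proposition 1.** *If the seat graph is complete multipartite and $\gamma\le1$, then a neighborhood stable assignment exists.*

## 4 Non-Existence on Pseudorandom Graphs and Graphs with Many Leaves

Fewer than a third of the seats in Theorem 1 are leaves. To go further, we need a small graph that remains unstable however its occupants are selected from a much larger population.

### 4.1 Pseudorandom Seat Graphs

The *sign matrix* of a graph is the symmetric matrix $B$ with $B_{vv}=0$, with $B_{vw}=1$ for adjacent $v,w$, and with $B_{vw}=-1$ for distinct non-adjacent $v,w$.

**Definition 2.** A graph on $h$ vertices is *pseudorandom* if its sign matrix satisfies $\|B\|\le3\sqrt h$. A set $K\subseteq V$ is a *module* of $G$ if all vertices of $K$ have the same neighbors in $V\setminus K$.

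**Theorem 3.** *There are constants $c\in(0,1)$ and $h_0$ with the following property. Let $G$ be a seat graph on $n$ vertices, and let $K$ be a module of size $h\ge h_0$ that induces a pseudorandom graph. Suppose that $n\le e^{ch}$ and that $\mathcal P$ is a random tournament. Then, with probability at least $1-e^{-ch^2}$, every assignment has two agents on adjacent seats of $K$ who each gain more than $\sqrt h$ by swapping.*

We begin with the idea. Under a tournament, every edge contributes exactly one to the total utility, regardless of who is selected. One can therefore make many agents much better off than average only by making others much worse off. On a pseudorandom graph, a large group of badly treated agents contains an adjacent blocking pair. Hence, in a stable assignment, half of the agents in $K$ do at most $O(\sqrt h)$ better than average. Their seats span $\Omega(h^2)$ edges, and we show that these edges all avoid blocking with probability only $e^{-\Omega(h^2)}$. This is small enough for a union bound over all ways to fill $K$.

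We now fix notation. Let $B$ be the sign matrix of $G[K]$. For $S\subseteq K$, let $E(S)$ be the set of edges with both ends in $S$. An assignment induces a tournament on $K$. We encode it by a matrix $T$, where $T_{vu}=1$ if the occupant of $v$ approves the occupant of $u$, and $T_{vu}=0$ otherwise. Put
$$U=TB .$$
The entry $U_{vw}$ measures how attractive seat $w$ is to the occupant of $v$.

For an edge $vw\in E(K)$, let $g(v,w)$ be the gain of the occupant of $v$ from the swap along this edge. The two agents remain adjacent, and their neighbors outside $K$ do not change. Therefore
$$
g(v,w)=\frac12\sum_{u\in K\setminus\{v,w\}}T_{vu}(B_{uw}-B_{uv})
=\frac{U_{vw}-U_{vv}+T_{vw}}2\ \ge\ \frac{U_{vw}-U_{vv}}2. \tag{1}
$$
Call $T$ *quiet* if no edge $vw\in E(K)$ has both $g(v,w)>\sqrt h$ and $g(w,v)>\sqrt h$.

**Observation 3.** *For every tournament $T$ on $K$, the following hold.*

*(a)* $\sum_{v}U_{vv}\le\frac32h^{3/2}$.

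*(b)* $\sum_wU_{vw}^2\le9h^2$ *for every $v\in K$.*

*(c) If $S\subseteq K$ and $|S|\ge8\sqrt h$, then $|E(S)|\ge|S|^2/8$.*

Part (c) is a form of the expander mixing lemma [1]. The short calculations for all three parts are in the appendix.

We also use a concentration inequality of Talagrand [17], in the form due to Ledoux [15]; see also [6, Theorem 6.10]. Let $X$ be a vector of $N$ independent random variables with values in $[0,1]$. Let $F:[0,1]^N\to\mathbb R$ be convex and $\Lambda$-Lipschitz in the Euclidean norm. Then, for all $s>0$,
$$
\Pr\big[F(X)\ge \mathbb E F(X)+s\big]\le \exp\!\big(-s^2/(2\Lambda^2)\big). \tag{2}
$$

*Proof of Theorem 3.* We assume throughout that $h$ exceeds a sufficiently large absolute constant $h_0$. The first step involves no randomness.

**Lemma 1.** *If $T$ is quiet, then at least $h/2$ seats $v\in K$ satisfy $U_{vv}\le88\sqrt h$.*

*Proof.* For $D>0$, let $S_D=\{v\in K:U_{vv}\le-D\}$. Fix $D\ge17\sqrt h$ and an edge $vw\in E(S_D)$. If $U_{vw}>-D/2$, then (1) gives $g(v,w)>D/4>\sqrt h$. The same holds with $v$ and $w$ exchanged. As $T$ is quiet, at least one of $U_{vw}$ and $U_{wv}$ is at most $-D/2$.

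By Observation 3(b), each row of $U$ has at most $36h^2/D^2$ such entries. Hence
$$|E(S_D)|\le 36\,|S_D|\,h^2/D^2 .$$
Comparing with Observation 3(c), we find that $|S_D|<8\sqrt h$ or $|S_D|\le288h^2/D^2$.

For $D<17\sqrt h$ we use the trivial bound $|S_D|\le h$. Since $|U_{vv}|\le h$, we obtain
$$
\begin{aligned}
\sum_v\max\{-U_{vv},0\}&=\int_0^h|S_D|\,dD\\
&\le17h^{3/2}+8h^{3/2}+\int_{17\sqrt h}^{\infty}\frac{288h^2}{D^2}\,dD\ \le\ 42h^{3/2}.
\end{aligned}
$$
Observation 3(a) now gives $\sum_v\max\{U_{vv},0\}\le44h^{3/2}$. Thus at most $h/2$ diagonal entries exceed $88\sqrt h$. ∎

Next, we set aside the seats of unusually small degree. Let $r_w=\sum_uB_{uw}$ and
$$K_0=\{w\in K: r_w\ge-6\sqrt h\}.$$
This set does not depend on $T$. Since $\sum_wr_w^2=\|B\mathbf 1\|^2\le9h^2$, we have $|K\setminus K_0|\le h/4$.

**Lemma 2.** *There is an absolute constant $c\in(0,1)$ such that the following holds. Fix $S\subseteq K_0$ with $|S|\ge h/4$, and let $T$ be a random tournament on $K$. With probability at least $1-e^{-3ch^2}$, some edge $vw\in E(S)$ satisfies both $U_{vw}>90\sqrt h$ and $U_{wv}>90\sqrt h$.*

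*Proof.* We use a smoothed count of such edges. Fix a twice continuously differentiable function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,90]$, equals $1$ on $[94,\infty)$, and satisfies $|\varphi'|,|\varphi''|\le1$. For example, take $\varphi(90+4s)=6s^5-15s^4+10s^3$ for $s\in[0,1]$. Define
$$
\Phi=\sum_{vw\in E(S)}\varphi\!\left(\frac{U_{vw}}{\sqrt h}\right)\varphi\!\left(\frac{U_{wv}}{\sqrt h}\right).
$$
If $\Phi>0$, then the required edge exists. It thus suffices to bound $\Pr[\Phi=0]$.

*Step 1: The expectation of $\Phi$ is quadratic.* For an edge $vw\in E(S)$, write
$$
U_{vw}=\frac{r_w-1}{2}+\frac12\sum_{u\in K\setminus\{v,w\}}(2T_{vu}-1)B_{uw}.
$$
The sum consists of $h-2$ independent uniform signs. By the central limit theorem, there is an absolute constant $p>0$ such that, for all large $h$, this sum is at least $195\sqrt h$ with probability at least $p$. Since $r_w-1\ge-7\sqrt h$, we get $\Pr[U_{vw}\ge94\sqrt h]\ge p$. The same holds for $U_{wv}$.

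The entry $U_{vw}$ depends only on the pairs $\{v,u\}$ with $u\notin\{v,w\}$, and $U_{wv}$ depends only on the pairs $\{w,u\}$ with $u\notin\{v,w\}$. So the two entries are independent. As $h/4\ge 8\sqrt h$, Observation 3(c) yields
$$
\mathbb E\Phi\ge p^2|E(S)|\ge p^2h^2/128. \tag{3}
$$

*Step 2: On tournaments, $-\Phi$ agrees with a convex $18h$-Lipschitz function.* Order $K$ arbitrarily and let $N=\binom h2$. For $x\in[0,1]^N$, define a matrix $T(x)$ with zero diagonal by setting $T(x)_{vu}=x_{vu}$ and $T(x)_{uv}=1-x_{vu}$ for $v<u$. Taking $U=T(x)B$ extends $\Phi$ to $[0,1]^N$. Tournaments correspond to the points of $\{0,1\}^N$.

Fix a unit vector $y\in\mathbb R^N$, and let $\partial$ denote differentiation in direction $y$. The matrix $\partial T$ is constant and has Frobenius norm $\sqrt2$. Hence $Z=(\partial T)B/\sqrt h$, the derivative of $U/\sqrt h$, is constant and satisfies $\|Z\|_F\le3\sqrt2$. The bounds on $\varphi$, $\varphi'$ and $\varphi''$ give
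$$
\begin{aligned}
|\partial\Phi|&\le\sum_{vw\in E(S)}\big(|Z_{vw}|+|Z_{wv}|\big)\le h\|Z\|_F\le5h,\\
|\partial^2\Phi|&\le\sum_{vw\in E(S)}\big(|Z_{vw}|+|Z_{wv}|\big)^2\le2\|Z\|_F^2\le36 .
\end{aligned}
$$
Now put
$$F(x)=-\Phi(x)+18\sum_{v<u}\big(x_{vu}^2-x_{vu}\big).$$
The added term has second derivative $36$ in every unit direction, so $F$ is convex. The gradient of the added term has norm at most $18\sqrt N\le13h$ on $[0,1]^N$, so $F$ is $18h$-Lipschitz. Finally, the added term vanishes on $\{0,1\}^N$, so $F=-\Phi$ on tournaments.

*Step 3: Concentration.* For a random tournament, $\Phi=0$ implies $F=\mathbb EF+\mathbb E\Phi$. By (2) and (3),
$$
\Pr[\Phi=0]\le\exp\!\left(-\frac{(p^2h^2/128)^2}{2(18h)^2}\right)=e^{-3ch^2},
\qquad\text{where } c=\frac{p^4}{3\cdot648\cdot128^2}.
$$
This proves the lemma. ∎

We now combine the two lemmas. Suppose that $T$ is quiet. By Lemma 1, the set $S=\{v\in K_0:U_{vv}\le88\sqrt h\}$ has at least $h/4$ elements. If an edge $vw\in E(S)$ had $U_{vw},U_{wv}>90\sqrt h$, then (1) would give $g(v,w),g(w,v)>\sqrt h$, a contradiction. Thus, whenever $T$ is quiet, the conclusion of Lemma 2 fails for one of the at most $2^h$ sets to which it applies. For a random tournament on $K$, it follows that
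$$\Pr[T\text{ is quiet}]\le2^he^{-3ch^2}.$$

There are at most $n^h\le e^{ch^2}$ ways to fill the seats of $K$ with distinct agents. For each fixed way, $\mathcal P$ induces a random tournament on $K$. Hence the probability that some assignment induces a quiet tournament is at most $2^he^{-2ch^2}$. This is at most $e^{-ch^2}$ for large $h$, which completes the proof of Theorem 3. ∎

**Corollary 1.** *As $n\to\infty$, all but an $o(1)$ fraction of the labeled seat graphs on $n$ vertices have the following property: at most an $e^{-cn^2}$ fraction of the tournaments on $n$ agents admit a neighborhood stable assignment.*

*Proof.* The sign matrix of a uniformly random graph is symmetric, with zero diagonal and independent uniform signs above it. Füredi and Komlós [12] proved that such a matrix has norm $(2+o(1))\sqrt n$ with probability tending to one. Thus almost every graph is pseudorandom. Apply Theorem 3 with $K=V$, noting that $n\le e^{cn}$ for large $n$. ∎

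### 4.2 Seat Graphs with Many Leaves

Theorem 3 allows the module to be exponentially smaller than the seat graph. We can therefore make nearly all the other seats leaves.

**Theorem 4.** *There is a constant $C$ with the following property. For all integers $n\ge2$ and $k$ with $C\log_2n\le k\le n$, there are a connected seat graph on $n$ vertices with exactly $n-k$ leaves and a tournament that together admit no neighborhood stable assignment. Moreover, the tournament can be chosen with $\gamma\le n-k/C$.*

*Proof.* Take $c$ and $h_0\geq 2$ from Theorem 3. Let $C=\max\{h_0+1,\,2/c\}$ and $h=k-1$. Then $h\ge h_0$ and $ch\ge ck/2\ge\log_2n\geq 1$. In particular, $n\le e^{ch}$.

Let $K=\{0,\dots,h-1\}$. Join distinct $v,w\in K$ if the inner product $\langle v,w\rangle$ of their binary expansions is even. To see that this graph is pseudorandom, take a power of two $q$ with $h\le q<2h$. The symmetric matrix $W=\big((-1)^{\langle v,w\rangle}\big)_{0\le v,w<q}$ satisfies $W^2=qI$. Our sign matrix is a principal submatrix of $W$ with its diagonal replaced by zeros. Its norm is therefore at most $\sqrt q+1\le3\sqrt h$.

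Add a seat $v^*$ adjacent to all of $K$, and attach $n-k$ leaves to $v^*$. The resulting graph is connected and has $K$ as a module. Seat $0$ is adjacent to every other seat of $K$, so no seat of $K\cup\{v^*\}$ is a leaf. By Theorem 3, a random tournament admits a neighborhood stable assignment with probability at most $e^{-ch^2}$.

Finally, fix $a=\lceil ch\rceil$ agents and a linear order on them. Since $ch\ge1$, we have $\binom a2\le c^2h^2\le ch^2$. All arcs among these agents follow the order with probability $2^{-\binom a2}>e^{-ch^2}$. Hence some tournament is acyclic on these agents and admits no neighborhood stable assignment. It has $\gamma\le n-a\le n-k/C$. ∎

The last part of the theorem gives a second sense in which the leaf condition is tight. The condition says that $k$ agents with acyclic preferences suffice to fill $k$ non-leaf seats. Throughout the range $C\log_2 n\le k\le n$, having $k/C$ such agents is not enough.

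## 5 A Sufficient Condition for Arbitrary Binary Preferences

We now show that the logarithm in Theorem 4 has the right order. The leaf condition does not give this directly, because a preference graph with mutual approvals need not have a large acyclic set. We use a weaker structure: a sequence in which each agent approves either all of her successors or none of them.

**Theorem 5.** *If the seat graph has $k\le\log_2n+1$ non-leaf seats, then every preference graph admits a neighborhood stable assignment, and one can be computed in polynomial time.*

*Proof.* If $k=0$, every assignment is neighborhood stable by Observation 1. Otherwise, let $R_1=\mathcal A$. For $i=1,\dots,k$, pick any $a_i\in R_i$. Split $R_i\setminus\{a_i\}$ into the agents whom $a_i$ approves and the rest, and let $R_{i+1}$ be a part of largest size. Then $|R_{i+1}|\ge\lfloor|R_i|/2\rfloor$. Since $n\ge2^{k-1}$, we have $|R_i|\ge2^{k-i}$ for all $i\in[k]$, so every choice is possible.

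By construction, there is $\sigma_i\in\{0,1\}$ such that $\mathbb I[a_i\to a_j]=\sigma_i$ for all $j>i$.

Seat the other $n-k$ agents on the leaves arbitrarily. Then let $a_1,\dots,a_k$ choose seats in this order. At the turn of $a_i$, define for each vacant seat $v$
$$
\operatorname{val}_i(v)=\#\{\text{seated agents adjacent to } v\text{ whom } a_i\text{ approves}\}+\sigma_i\cdot\#\{\text{vacant seats adjacent to } v\}.
$$
If $a_i$ takes $v$, her final utility is $\operatorname{val}_i(v)$, however the later agents fill the remaining seats. She chooses a seat that maximizes this value.

For $j>i$, the seat $\pi(a_j)$ was vacant at the turn of $a_i$. A swap with $a_j$ would give her utility $\operatorname{val}_i(\pi(a_j))\le \operatorname{val}_i(\pi(a_i))$, so she does not envy $a_j$. Hence no two agents on non-leaf seats form a blocking pair. Observation 1 covers the remaining edges. All steps clearly take polynomial time. ∎

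**Corollary 2.** *The least number of leaves that guarantees a neighborhood stable assignment, for every seat graph on $n$ vertices and all binary preferences, is $n-\Theta(\log n)$.*

## 6 Conclusion

We have shown that the leaf condition of Aziz et al. has little room for improvement. As an inequality between $\gamma$ and $\ell$, it can be relaxed by at most one. Without a restriction on the binary preferences, a guarantee based only on counting leaves requires all but logarithmically many seats to be leaves.

Three gaps remain. First, we do not know whether existence can fail when $\gamma=\ell+1$, even for $\ell=0$. Second, the best fraction of leaves for planar preferences lies between $1/3$ and $3/5$. Third, the constant $C$ in Theorem 4 is very large, because it comes from a distant Gaussian tail. Determining the right constant, or replacing the random tournament by an explicit one, would make the obstruction more concrete.

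## References

1. N. Alon and F. R. K. Chung. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 1988.
2. H. Aziz, G. Lisowski, M. Suzuki, and J. Vollen. Neighborhood stability in assignments on graphs. arXiv:2407.05240, 2024.
3. D. Berriaud, A. Constantinescu, and R. Wattenhofer. Stable dinner party seating arrangements. *WINE*, 2023. arXiv:2305.09549.
4. D. Bilò, V. Bilò, P. Lenzner, and L. Molitor. Topological influence and locality in swap Schelling games. *Autonomous Agents and Multi-Agent Systems* 36, 2022.
5. H. L. Bodlaender, T. Hanaka, L. Jaffke, H. Ono, Y. Otachi, and T. C. van der Zanden. Hedonic seat arrangement problems. *AAMAS*, 2020. arXiv:2002.10898.
6. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
7. M. Bullinger and W. Suksompong. Topological distance games. *Theoretical Computer Science* 981, 2024.
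8. E. Ceylan, J. Chen, and S. Roy. Optimal seat arrangement: What are the hard and easy cases? *IJCAI*, 2023. arXiv:2305.10381.
9. B. Chin and M. Michelen. The random stable roommates problem typically has no solution. arXiv:2601.07612, 2026.
10. P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 9, 1964.
11. P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2, 1935.
12. Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica* 1, 1981.
13. S. Kawase and S. Miyazaki. Computational complexity of envy-free and exchange-stable seat arrangement problems on grid graphs. arXiv:2411.10719, 2024.
14. S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen, and D. R. Wood. Majority colourings of digraphs. *Electronic Journal of Combinatorics* 24(2), 2017.
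15. M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM: Probability and Statistics* 1, 1997.
16. S. Massand and S. Simon. Graphical one-sided markets. *IJCAI*, 2019. arXiv:1911.06757.
17. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 1995.

## Appendix A: Proofs from Sections 3 and 4

**Proof of Proposition 1.** Let $V_1,\dots,V_r$ be the parts of the seat graph. The utility of an agent is her out-degree minus her *loss*, which we define as the number of agents she approves in her own part.

Choose an agent $x$ such that $\mathcal P-x$ is acyclic. Order the other agents so that nobody approves a later one, and seat them in this order. For $i\ne x$, let $e_i(a)$ be the number of agents other than $x$ whom $i$ approves in $V_a$. This number is already determined at her turn. Among the parts with a vacancy, she chooses one that minimizes $e_i$, breaking ties in favor of the smallest index. At the end, $x$ takes the remaining seat, say in $V_s$. Note that $V_s$ had a vacancy at every turn.

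An agent $i$ adjacent to $x$ sits in a part $V_a$ with $a\ne s$. Swapping with $x$ changes her loss from $e_i(a)$ to $e_i(s)\ge e_i(a)$. So she does not envy $x$.

Now take agents $i,j\ne x$ in distinct parts $V_a$ and $V_b$, respectively, with $i$ earlier than $j$. Suppose that $i$ envies $j$. The part $V_b$ had a vacancy at the turn of $i$, so $e_i(a)\le e_i(b)$. Her current loss is $e_i(a)+\mathbb I[i\to x]\,\mathbb I[a=s]$. Since she does not approve $j$, her loss after the swap is at least $e_i(b)$. Envy therefore forces $a=s$ and $e_i(s)=e_i(b)$. By the tie-breaking rule, $s<b$.

Agent $j$ chose $V_b$ although $V_s$ was available and has a smaller index. Hence $e_j(b)\le e_j(s)-1$. Her current loss is $e_j(b)$, and her loss after the swap is at least $e_j(s)-1$. Thus $j$ does not envy $i$, and the assignment is neighborhood stable. ∎

**Proof of Observation 3.** For (a), we use $T_{vu}+T_{uv}=1$ for $u\ne v$ and the symmetry of $B$:
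$$
\sum_vU_{vv}=\sum_{v,u}T_{vu}B_{uv}=\tfrac12\mathbf 1^{\top}B\mathbf 1\le\tfrac12\|B\|\,h\le\tfrac32h^{3/2}.
$$

For (b), each row of $T$ has Euclidean norm at most $\sqrt h$. So each row of $TB$ has norm at most $\sqrt h\,\|B\|\le3h$.

For (c), let $m=|S|\ge8\sqrt h$, and let $\mathbf 1_S$ be the indicator vector of $S$. Then
$$
4|E(S)|-m(m-1)=\mathbf 1_S^{\top}B\mathbf 1_S\ge-3m\sqrt h .
$$
Hence $4|E(S)|\ge m(m-4\sqrt h)\ge m^2/2$. ∎
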